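# Exact minimax risk for the jump activity of volatility when the dependence between price and volatility jumps is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the Blumenthal–Getoor index $\gamma$ of the volatility jumps from $n$ low-frequency increments in a stationary affine stochastic volatility model. The coefficients are known, and so is the Lévy measure of the price jumps, which is stable-like with index $\gamma_1<1$. The volatility jumps belong to a one-parameter family with a fixed mean and an exponential tail, which in the Heston case must not be too light. The only nuisance parameter is the dependence between the two kinds of jumps. We determine the asymptotic minimax risk, including its constant. It has order $\log^{-2}n$ in Heston-type models, and order $\log^{-1/\gamma}n$ in Barndorff-Nielsen–Shephard-type models with $\gamma_1<2\gamma$. If the jumps are known to be independent, the risk is $O(n^{-1/2})$. We also show that common jumps can invalidate the Abelian theorem of Belomestny and Panov when $\gamma_1=\gamma$.

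Keywords: affine stochastic volatility model, Blumenthal–Getoor index, common jumps, exact minimax constant

## 1 Introduction

Let a log-price $X$ and its volatility $V$ follow the affine stochastic volatility (ASV) model

$$dX_t=(a_X+b_XV_{t-})\,dt+\sqrt{V_{t-}}\,dW_{1,t}+dZ_{1,t},\tag{1}$$

$$dV_t=(a-bV_{t-})\,dt+\sigma\sqrt{V_{t-}}\,dW_{2,t}+dZ_{2,t}.\tag{2}$$

Here $b>0$, and the Wiener processes have correlation $\rho$. The Lévy process $(Z_1,Z_2)$ is independent of them, equals the sum of its jumps, and has Lévy measure $\nu$ on $\mathbb R\times\mathbb R_+$. We treat two cases, named after Heston, 1993, and Barndorff-Nielsen and Shephard, 2001:

$$\textbf{(H)}\quad a>0,\ \sigma>0,\ |\rho|<1;\qquad\qquad\textbf{(B)}\quad a=\sigma=0.$$

The process $V$ is stationary and hidden. We observe $Y_k=X_{k\Delta}-X_{(k-1)\Delta}$, $k=1,\dots,n$, for a fixed $\Delta>0$, and wish to estimate the Blumenthal–Getoor (BG) index $\gamma$ of $Z_2$.

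Belomestny and Panov, 2011, approached this problem through an Abelian theorem. Assuming expansions of the two marginals of $\nu$ at zero, they stated that

$$\log|\mathbb Ee^{\mathrm iuY_1}|=-\tau_1u-\tau_2u^{\alpha}\big(1+O(u^{-\varkappa})\big),\qquad u\to\infty,\tag{3}$$

where $\alpha$ is determined by the two BG indexes. They estimated $\alpha$ at the rate $\log^{-\varkappa}n$ in case (H) and $\log^{-\varkappa/\alpha}n$ in case (B). For optimality they referred to the lower bound of Belomestny, 2010, which concerns independent increments of a Lévy process. In that setting the rate is logarithmic because of a nonparametric remainder in the Lévy measure, and it becomes parametric when the remainder is absent. One may therefore expect that stronger assumptions on the marginals of $\nu$ will improve the rates without limit.

We show that this expectation fails. We take the coefficients and the law of $Z_1$ as known, and the law of $Z_2$ as known up to $\gamma$. Under assumptions (A1) and (A2) below, which allow exactly stable small jumps, the minimax absolute risk over all $\nu$ with these marginals is asymptotically

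$$\frac{2}{\kappa(\gamma)\,U_n^2}.$$

Here $U_n$ is the frequency at which the characteristic function (c.f.) of $Y_1$ falls to $n^{-1/2}$, and $\kappa(\gamma)$ is an explicit supremum norm. So the unknown dependence between the jumps is enough, on its own, to force a logarithmic rate. The lower bound holds for all estimators based on the full dependent sample. Common jumps are a standard ingredient of ASV models (Duffie, Pan and Singleton, 2000), and tests for them were developed by Jacod and Todorov, 2010.

The closest minimax result for partially observed affine models that we know is Belomestny, 2011, which gives rates for the Lévy density of the observed component. Aït-Sahalia and Jacod, 2009, and Bull, 2016, estimate the jump activity of an observed process from high-frequency data. We know of no earlier exact constant for the index of a hidden volatility at low frequency.

Several of our tools have earlier sources. Jacod and Reiss, 2014, used jumps that imitate a Gaussian exponent on a band of frequencies; see also Butucea and Matias, 2005. The cheapest such imitation comes from the proof of Bernstein's inequality by Riesz, 1914. Our upper bound uses a modulus of continuity in the manner of Donoho and Liu, 1991. The new ingredients are an approximate invariance of the law of the whole sequence $(Y_k)$, and an information bound for this hidden Markov sequence that has the correct exponent.

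Section 2 contains an Abelian theorem that holds for arbitrary dependence, and a counterexample to (3). Section 3 gives the minimax results, and Section 4 concludes. The proofs are in Section 5, with auxiliary lemmas in Section 6.

## 2 Abelian theorems under common jumps

Fix an interval $\Theta=[\underline\gamma,\bar\gamma]\subset(0,1)$ with $\underline\gamma<\bar\gamma$. In case (H) put $\eta=2b/\sigma^2$ and $\bar\rho=\sqrt{1-\rho^2}$. We make two assumptions.

**(A1)** The process $Z_1$ has a Lévy density $p_X$ with

$$c\,|x|^{-1-\gamma_1}e^{-A_0|x|}\le p_X(x)\le C|x|^{-1-\gamma_1},\qquad x\ne0,$$

for some $\gamma_1\in(0,1)$ and positive $c,C,A_0$. In case (B), $\gamma_1<2\underline\gamma$.

**(A2)** For some $\gamma\in\Theta$, the process $Z_2$ has the Lévy density $p_\gamma$ with tail

$$\Pi_\gamma(y)=\int_y^\infty p_\gamma(z)\,dz=\beta(\gamma)\,(y\wedge1)^{-\gamma}q(y),\qquad q(y)=\exp\Big(-\int_0^yh(z)\,dz\Big).$$

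Here $h$ is a fixed measurable function with $0\le h\le\lambda$ and $\inf_{y>1}h(y)>0$. In case (H), $\lambda<\eta$. The factor $\beta(\gamma)$ is chosen so that $\mathbb EZ_{2,1}=\int\Pi_\gamma$ equals a fixed $\mu>0$.

If $h=0$ on $(0,1)$, the jumps of $Z_2$ below $1$ are exactly those of a stable subordinator. Let $\mathcal C_\gamma$ be the set of all Lévy measures $\nu$ under which $Z_1$ and $Z_2$ have the Lévy densities $p_X$ and $p_\gamma$.

For $u\in\mathbb R$ and $\operatorname{Re}w\le0$ define

$$F(u,w)=\mathrm ia_Xu+aw+\int(e^{\mathrm iux+wy}-1)\,\nu(dx,dy),$$

$$R(u,w)=-\tfrac12u^2+\mathrm iu(b_X+\rho\sigma w)-bw+\tfrac12\sigma^2w^2.$$

Let $\psi(u,w,s)$ solve $\partial_s\psi=R(u,\psi)$ with $\psi(u,w,0)=w$. By Duffie, Filipović and Schachermayer, 2003, we have $\operatorname{Re}\psi\le0$ and

$$\mathbb E\big[e^{\mathrm iu(X_t-X_0)+wV_t}\,\big|\,V_0\big]=\exp\Big\{\int_0^tF(u,\psi(u,w,s))\,ds+V_0\psi(u,w,t)\Big\}.\tag{4}$$

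The stationary law satisfies $\mathbb Ee^{wV_0}=e^{\ell(w)}$, where $\ell(0)=0$ and $\ell'(w)=-F(0,w)/R(0,w)$ (see Keller-Ressel, 2011). Thus

$$\ell'(w)=\frac{a+\int_0^\infty e^{wy}\Pi_\gamma(y)\,dy}{b-\sigma^2w/2}=\int_0^\infty e^{wy}m_\gamma(y)\,dy,\tag{5}$$

with

$$m_\gamma(y)=\frac2{\sigma^2}\Big(ae^{-\eta y}+\int_0^ye^{-\eta(y-z)}\Pi_\gamma(z)\,dz\Big)\ \text{ in case (H)},\qquad m_\gamma=\frac{\Pi_\gamma}b\ \text{ in case (B)}.$$

The integral $\int m_\gamma=(a+\mu)/b$ does not depend on $\gamma$. With $B(s)=(e^{-b(s-\Delta)^+}-e^{-bs})/b$, set

$$\begin{aligned}&\text{(H)}\quad\alpha_\gamma=1,&&\tau_\gamma=\tau=a\Delta\bar\rho/\sigma;\\&\text{(B)}\quad\alpha_\gamma=2\gamma,&&\tau_\gamma=\beta(\gamma)\Gamma(1-\gamma)\int_0^\infty(B(s)/2)^\gamma ds.\end{aligned}$$

Finally, let $\phi_\nu(u,v)=\mathbb E_\nu e^{\mathrm iuY_1+\mathrm ivY_2}$ and $e_w(y)=(e^{wy}-1-wy)/y$, with $e_w(0)=0$.

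**Theorem 2.1.** *Assume (A1) and (A2). The following relations hold as $u\to+\infty$, uniformly in $\gamma,\gamma'\in\Theta$, $\nu\in\mathcal C_\gamma$, $\nu'\in\mathcal C_{\gamma'}$ and $v\in[0,1]$, with $w=w(v)=\psi(v,0,\Delta)$.*

*(i) $\log|\phi_\nu(u,0)|=-(\tau_\gamma+o(1))\,u^{\alpha_\gamma}$.*

*(ii) $\phi_\nu(u,v)=\phi_\nu(u,0)\,\phi_\nu(0,v)\,e^{\Lambda_\nu(u,v)}$, where $\Lambda_\nu(u,v)=O(|w|)$ and*

$$\begin{aligned}\Lambda_{\nu'}(u,v)-\Lambda_\nu(u,v)={}&c(u)w-\int e_w\,(m_{\gamma'}-m_\gamma)\,dy\\&+\frac2{u^2}\int e^{\mathrm iux}e_w(y)\,(\nu'-\nu)(dx,dy)+o(u^{-2}).\end{aligned}\tag{6}$$

*The number $c(u)$ depends on $\nu$ and $\nu'$, but not on $v$.*

The finer expansion (3) does not hold for arbitrary dependence. If the exact c.f. is inserted into the estimator of Belomestny and Panov, 2011, the result at the cut-off $U$ is

$$\bar\alpha(U)=\int\mathsf w(s)\log\Big\{-\log\frac{|\phi_\nu(sU,0)|^{2\theta}}{|\phi_\nu(\theta sU,0)|^2}\Big\}\,ds.$$

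Here $\theta>2$, and the weight $\mathsf w$ has compact support in $(0,1]$ and satisfies $\int\mathsf w=0$ and $\int\mathsf w(s)\log s\,ds=1$.

**Proposition 2.2.** *In case (H), assume (A1) and (A2) with $h=0$ on $(0,1)$ and $p_X(x)=|x|^{-1-\gamma}$ for $|x|\le1$. Fix $\theta$ and $\mathsf w$. For every sufficiently small $\omega>0$ there is $\nu\in\mathcal C_\gamma$ such that*

$$\log|\phi_\nu(u,0)|=-\tau u-\tau_2u^\gamma\big(1+r\cos(\omega\log u+\varphi_0)\big)+O(\log u)\tag{7}$$

*for some $\tau_2>0$, $r\in(0,1)$ and $\varphi_0\in\mathbb R$, and $\bar\alpha(U)$ has no limit as $U\to\infty$.*

**Discussion.** If $\sigma^2<2a$, this model satisfies the hypotheses of Theorem 2.1 in Belomestny and Panov, 2011, but not its conclusion (3). Their Lemma 6.3 is proved for independent components, and the example shows that some restriction on the dependence is needed when the two indexes coincide. In (6), apart from the linear term, the dependence enters only at order $u^{-2}$. That term determines the minimax risk.

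## 3 Estimation of the Blumenthal–Getoor index

From now on the coefficients of (1)–(2), as well as $p_X$, $h$ and $\mu$, are known. Define

$$\kappa(\gamma)=\operatorname*{ess\,sup}_{y>0}\frac{|\partial_\gamma m_\gamma(y)|}{p_\gamma(y)},\qquad U_n(\gamma)=\Big(\frac{\log n}{2\tau_\gamma}\Big)^{1/\alpha_\gamma},\qquad r_n(\gamma)=\frac2{\kappa(\gamma)U_n(\gamma)^2}.$$

By Lemma 6.1, $\kappa$ is finite, positive and Lipschitz on $\Theta$. Write $\mathrm P_\nu^n$ for the law of $(Y_1,\dots,Y_n)$ and $\|\cdot\|$ for the total variation norm. Our main result is the following lower bound.

**Theorem 3.1.** *Assume (A1) and (A2), and let $\gamma\in[\underline\gamma,\bar\gamma)$ and $c<2$. For all large $n$ there are $\delta_n$ with $c\,r_n(\gamma)\le\delta_n\le2r_n(\gamma)$, and measures $\nu_n^0\in\mathcal C_\gamma$ and $\nu_n^1\in\mathcal C_{\gamma+\delta_n}$, such that*

$$\|\mathrm P^n_{\nu_n^1}-\mathrm P^n_{\nu_n^0}\|\to0.$$

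*Under both measures the common jumps have a finite intensity, which is bounded in $n$.*

To attain this bound, put $L_n=2^{\lceil\sqrt{\log n}\rceil}$ and

$$\phi_n(u,v)=\frac1{n-1}\sum_{k=1}^{n-1}e^{\mathrm iuY_k+\mathrm ivY_{k+1}},\qquad|f|_n=\max_{k,l\in\{0,\dots,L_n\}}|f(k,l/L_n)|.$$

The indexes compatible with the data form the set

$$\widehat\Theta_n=\big\{\gamma\in\Theta:\ |\phi_n-\phi_\nu|_n<L_n^3n^{-1/2}\ \text{for some }\nu\in\mathcal C_\gamma\big\}.$$

Let $\widehat\gamma_n=(\inf\widehat\Theta_n+\sup\widehat\Theta_n)/2$, and let $\widehat\gamma_n=\underline\gamma$ if the set is empty. The two endpoints are semicontinuous functions of finitely many values of $\phi_n$, so $\widehat\gamma_n$ is measurable.

**Theorem 3.2.** *Under (A1) and (A2),*

$$\lim_{n\to\infty}\ \inf_{\widetilde\gamma_n}\ \sup_{\gamma\in\Theta}\ \sup_{\nu\in\mathcal C_\gamma}\frac{\mathbb E_\nu|\widetilde\gamma_n-\gamma|}{r_n(\gamma)}=1,$$

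*where the infimum is over all estimators based on $Y_1,\dots,Y_n$. The estimator $\widehat\gamma_n$ attains the limit. Explicitly,*

$$r_n(\gamma)=\frac{8a^2\Delta^2(1-\rho^2)}{\sigma^2\kappa(\gamma)\log^2n}\ \text{ in case (H)},\qquad r_n(\gamma)=\frac2{\kappa(\gamma)}\Big(\frac{2\tau_\gamma}{\log n}\Big)^{1/\gamma}\ \text{ in case (B)}.$$

**Proposition 3.3.** *Assume (A1) and (A2). If $Z_1$ and $Z_2$ are known to be independent, then $\gamma$ can be estimated from $Y_1,\dots,Y_n$ with absolute risk $O(n^{-1/2})$, uniformly on $\Theta$. The same risk can be attained from $n$ increments of $Z_2$.*

**Discussion.** Belomestny and Panov, 2011, concluded from their rates that observing $X$ is as informative about $\gamma$ as observing $Z_2$. In the present class the first experiment has a logarithmic rate and the second a parametric one. Theorem 3.1 applies to every larger class, including classes with unknown coefficients. Since it allows exactly stable small jumps, no strengthening of the expansions of the marginals at zero can give a rate faster than $r_n$.

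The mechanism is the following. For given $R$, the law of the sequence $(Y_k)$ depends on $\nu$ only through $F+R\ell'$. This function does not change if we replace $F$ by $F-Rg$ and $\ell'$ by $\ell'+g$, for any $g=g(w)$. The replacement alters the law of $Z_2$. It is not admissible, because $Rg$ contains the term $u^2g(w)$, which is not the transform of a measure. On the observable band $|u|\le U_n$, however, $u^2$ is the transform of a signed measure of total variation $U_n^2$. The replacement can therefore be realised by common jumps, provided that there are enough volatility jumps of each size to carry them. This pointwise constraint is the reason why a supremum norm takes the place of the Fisher information.

## 4 Conclusion

Under (A1) and (A2), the unknown dependence between price and volatility jumps turns a one-parameter problem into a severely ill-posed one, and we have found its exact asymptotic risk. The upper bound uses the knowledge of the coefficients and of the marginal family. The fixed mean and the condition $\lambda<\eta$ in (A2) keep the mean and the very large jumps from revealing $\gamma$, and we make no claim for families without these properties. As usual for minimax bounds, the least favourable models depend on $n$.

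## 5 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. When two models are compared, the prefix $\mathrm D$ denotes a difference, as in $\mathrm D\nu=\nu'-\nu$.

### 5.1 Proof of Theorem 2.1

**1. A product formula.** Put $\widetilde F(u,w)=F(u,w)+R(u,w)\ell'(w)$ and

$$G(u,w)=\int_0^\Delta\widetilde F(u,\psi(u,w,s))\,ds=\int_0^\Delta F(u,\psi(u,w,s))\,ds+\ell(\psi(u,w,\Delta))-\ell(w).$$

Note that $G(0,w)=0$. Iterate (4) and integrate over the stationary law. The terms in $\ell$ telescope, and we obtain

$$\mathbb E\exp\Big(\mathrm i\sum_{k=1}^nu_kY_k\Big)=\exp\sum_{k=1}^nG(u_k,w_k),\qquad w_n=0,\quad w_{k-1}=\psi(u_k,w_k,\Delta).\tag{8}$$

Hence the factorisation in (ii) holds with $\Lambda_\nu(u,v)=G(u,w(v))-G(u,0)$.

The function $F$ is Lipschitz in $w$ with constant $a+\mu$. Since $p_\gamma(y)\le Cy^{-1-\gamma}$, we also have

$$|F(u,w)-\mathrm ia_Xu-aw|\le\int|e^{\mathrm iux}-1|p_X\,dx+\int|e^{wy}-1|p_\gamma\,dy\le C(|u|^{\gamma_1}+|w|^\gamma).\tag{9}$$

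Below, $z$ ranges over a bounded subset of $\{\operatorname{Re}z\le0\}$. In each of the two cases we prove (i) and the relation

$$\widetilde F(u,\psi(u,z,\Delta))=c_\nu(u)+o(1),\qquad c_\nu(u)=o(u^2),\tag{10}$$

where $c_\nu(u)$ does not depend on $z$. In case (H) we also show that $\mathrm Dc_\nu(u)=o(u)$.

**2. Case (H).** The roots of $R(u,\cdot)$ are $w_\pm=(b-\mathrm i\rho\sigma u\pm\Omega)/\sigma^2$, where

$$\Omega=\big((b-\mathrm i\rho\sigma u)^2+\sigma^2(u^2-2\mathrm ib_Xu)\big)^{1/2}=\sigma\bar\rho u+O(1).$$

So $w_-=-\varsigma u+O(1)$ with $\varsigma=(\bar\rho+\mathrm i\rho)/\sigma$. The Riccati equation gives

$$\psi(u,z,s)-w_-=\frac{(w_--w_+)\,\xi e^{-\Omega s}}{1-\xi e^{-\Omega s}},\qquad\xi=\frac{z-w_-}{z-w_+}\to-(\bar\rho+\mathrm i\rho)^2.$$

The limit lies on the unit circle and differs from $1$, while $e^{-\Omega s}$ is within $O(1/u)$ of $[0,1]$. Hence the denominator stays away from zero, and

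$$|\psi(u,z,s)-w_-|\le Cue^{-cus}.\tag{11}$$

By (5), $|\ell'(w)|\le C/(1+|w|)$. It follows that

$$\log|\phi_\nu(u,0)|=\Delta\operatorname{Re}F(u,-\varsigma u)+O(\log u).\tag{12}$$

Together with (9), this proves (i). By (11), $R(u,\psi(u,z,\Delta))$ is exponentially small, so (10) holds with $c_\nu(u)=F(u,w_-)$. By (9), $\mathrm Dc_\nu(u)=o(u)$.

**3. Case (B).** Here $\psi(u,z,s)=ze^{-bs}-(u^2/2-\mathrm ib_Xu)B(s)$ for $s\le\Delta$, and $\operatorname{Re}F(u,w)=\operatorname{Re}F(0,w)+O(u^{\gamma_1})$. The function $\Pi_\gamma(y)-\beta(\gamma)y^{-\gamma}$ is bounded on $(0,\infty)$. So in any sector $|w|\le C|\operatorname{Re}w|$ of the left half-plane,

$$\int(e^{wy}-1)p_\gamma\,dy=w\int e^{wy}\Pi_\gamma\,dy=-\beta(\gamma)\Gamma(1-\gamma)(-w)^\gamma+O(1).\tag{13}$$

Integrating (5) along a ray, we get $\ell(w)=-\beta(\gamma)\Gamma(1-\gamma)(-w)^\gamma/(b\gamma)+O(\log(2+|w|))$ in the same sector. These formulas give (i), because $\gamma_1<2\underline\gamma$ and $\int_\Delta^\infty B^\gamma=B(\Delta)^\gamma/(b\gamma)$.

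On the segment from $\psi(u,0,\Delta)$ to $\psi(u,z,\Delta)$, which has bounded length, we have $\operatorname{Re}w\le-cu^2$ and $R(u,w)=O(u^2)$. There $\partial_wF$ and $\ell'$ are $O(u^{2\gamma-2})$, and $\ell''=O(u^{2\gamma-4})$. Hence $\partial_w\widetilde F=o(1)$. So (10) holds with $c_\nu(u)=\widetilde F(u,\psi(u,0,\Delta))=O(u+u^{2\gamma})$.

**4. Proof of (ii).** The flow of an autonomous equation satisfies $R(u,z)\,\partial_z\psi=R(u,\psi)$. Therefore

$$R(u,z)\,\partial_zG(u,z)=\widetilde F(u,\psi(u,z,\Delta))-\widetilde F(u,z).\tag{14}$$

The right-hand side is $O(u^2)$, so $\Lambda_\nu=O(|w|)$. Since $\mathrm DF(u,0)=0$ and $\int\mathrm Dm=0$,

$$\mathrm D\widetilde F(u,z)=\int e^{\mathrm iux}(e^{zy}-1)\,\mathrm D\nu(dx,dy)+R(u,z)\int(e^{zy}-1)\,\mathrm Dm\,dy.$$

We have $1/R(u,z)=-2u^{-2}+O(u^{-3})$. The difference $1/R(u,z)-1/R(u,0)$ is $O(u^{-3})$ in case (H) and $O(u^{-4})$ in case (B). In both cases (10) and (14) give

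$$\partial_z\mathrm DG(u,z)=\frac{\mathrm Dc_\nu(u)}{R(u,0)}-\int(e^{zy}-1)\,\mathrm Dm\,dy+\frac2{u^2}\int e^{\mathrm iux}(e^{zy}-1)\,\mathrm D\nu(dx,dy)+o(u^{-2}).$$

Integration over the segment $[0,w]$ yields (6). ∎

### 5.2 Proof of Proposition 2.2

Let $\nu^\perp\in\mathcal C_\gamma$ be the measure with independent components. For a small $c_*>0$ put $\varpi(y)=c_*(1+\cos(\omega\log y))y^{-1-\gamma}$ and

$$\nu=\nu^\perp+\int_0^1\Big[\frac12\sum_\pm\big(\delta_{(\pm y,y)}-\delta_{(\pm y,0)}\big)-\delta_{(0,y)}\Big]\varpi(y)\,dy.$$

This measure is nonnegative and has the same marginals as $\nu^\perp$. The modification adds $\int_0^1(1-\cos uy)(1-e^{wy})\varpi(y)\,dy$ to $F$. Rescaling the integrals in (12), we find

$$\log|\phi_\nu(u,0)|=-\tau u-\Delta u^\gamma\Big(c_\perp-c_*\Xi(0)-c_*\operatorname{Re}\big[u^{-\mathrm i\omega}\Xi(\omega)\big]\Big)+O(\log u),$$

where $c_\perp>0$ comes from $\nu^\perp$ and

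$$\Xi(\omega)=\int_0^\infty(1-\cos y)(1-\operatorname{Re}e^{-\varsigma y})\,y^{-1-\gamma+\mathrm i\omega}dy.$$

For small $\omega$ we have $0<|\Xi(\omega)|\le\Xi(0)$. If $3c_*\Xi(0)\le c_\perp$, this gives (7) with $0<r\le1/2$.

Consequently, the outer logarithm in the definition of $\bar\alpha$, evaluated at $u=sU$, equals

$$\text{const}+\gamma\log u+\log\big(1+r'\cos(\omega\log u+\varphi_1)\big)+o(1),\qquad r'=r\,\frac{|\theta-\theta^{\gamma+\mathrm i\omega}|}{\theta-\theta^\gamma}.$$

For small $\omega$ we have $0<r'<1$. Thus $\bar\alpha(U)=\gamma+P(\omega\log U)+o(1)$ with a continuous $2\pi$-periodic function $P$. Up to a phase, the first Fourier coefficient of $P$ is the product of that of $\log(1+r'\cos t)$, which is positive, and $\int\mathsf w(s)s^{\mathrm i\omega}ds=\mathrm i\omega+O(\omega^2)$. So $P$ is not constant. ∎

### 5.3 Proof of Theorem 3.1

Fix a small $\varepsilon>0$, write $\alpha=\alpha_\gamma$ and $\tau=\tau_\gamma$, and set

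$$U=(1-\varepsilon)^{-7/\alpha}U_n(\gamma),\qquad\delta=\frac{4(1-2\varepsilon)}{\kappa(\gamma)U^2},\qquad\gamma'=\gamma+\delta.$$

Then $\delta/r_n(\gamma)=2(1-2\varepsilon)(1-\varepsilon)^{14/\alpha}$, which tends to $2$ as $\varepsilon\to0$. In this proof $n$ is large. Constants may depend on $\varepsilon$ but not on $n$. We use the integrable envelope $M$ of Lemma 6.1 and the kernel $K$ of Lemma 6.2.

**1. The two models.** Put $m=m_{\gamma'}-m_\gamma$. Put $\widetilde m=b_Xm-\rho\sigma m'$ in case (H) and $\widetilde m=b_Xm$ in case (B). In case (H) we have $m(0)=0$ and $m'=2\sigma^{-2}(\Pi_{\gamma'}-\Pi_\gamma)-\eta m$. Lemma 6.1 and integration by parts give, in both cases,

$$|m|+|\widetilde m|\le C\delta M,\qquad\int e^{wy}m\,dy=\mathrm D\ell'(w),\qquad\int e^{wy}\widetilde m\,dy=(b_X+\rho\sigma w)\,\mathrm D\ell'(w).\tag{15}$$

In particular, $\int m=\int\widetilde m=0$. Define

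$$S(x,y)=-\tfrac12K''(x)\,m(y)+K'(x)\,\widetilde m(y).$$

Both marginals of $S$ vanish. Its positive and negative parts $S^\pm$ therefore have the same marginals, namely $s_1(x)=\frac12\int|S|\,dy$ and $s_2(y)=\frac12\int|S|\,dx$. By Lemma 6.2 and (A1),

$$s_1(x)\le\frac{CUe^{-x^2/4}}{1+U^2x^2}\le CU^{-\gamma_1}|x|^{-1-\gamma_1}e^{-x^2/4}\le\tfrac12p_X(x).$$

Next, $s_2\le\frac14(1+\varepsilon)U^2|m|+CU|\widetilde m|$. Hence $s_2\le CM$, and by Lemma 6.1,

$$s_2\le\big((1+\varepsilon)(1-2\varepsilon)+o(1)\big)(p_\gamma\wedge p_{\gamma'})\le(1-\varepsilon)(p_\gamma\wedge p_{\gamma'}).$$

Identifying densities with measures, we may thus define

$$\nu^0=S^-+(p_X-s_1)\otimes\delta_0+\delta_0\otimes(p_\gamma-s_2)\in\mathcal C_\gamma,$$

$$\nu^1=S^++(p_X-s_1)\otimes\delta_0+\delta_0\otimes(p_{\gamma'}-s_2)\in\mathcal C_{\gamma'}.$$

The intensity of common jumps is $\int s_2\le C$.

Let $\nu^t=(1-t)\nu^0+t\nu^1$ for $t\in[0,1]$. There are $c_0,y_0>0$, independent of $n$ and $t$, such that

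$$\nu^t\ge\tfrac12p_X\otimes\delta_0+\delta_0\otimes(c_0M+p^*),\qquad p^*(y)=(1-\varepsilon)\beta(\gamma)\gamma\,y^{-1-\gamma}\mathbf 1_{\{y\le y_0\}}.\tag{16}$$

Indeed, near zero $p_\gamma\wedge p_{\gamma'}\ge(1-\varepsilon/2)\beta(\gamma)\gamma y^{-1-\gamma}$, while $s_2+M=O(1/y)$. For $y>y_0$ we use $p_\gamma\wedge p_{\gamma'}-s_2\ge\varepsilon(p_\gamma\wedge p_{\gamma'})\ge c_0M$.

**2. Cancellation.** By (15),

$$\mathrm DF(u,w)=-\widehat K(u)\big(R(u,w)-R(0,w)\big)\mathrm D\ell'(w)-R(0,w)\,\mathrm D\ell'(w).$$

Adding $R(u,w)\,\mathrm D\ell'(w)$, we obtain

$$\mathrm D\widetilde F(u,w)=\int E_y(u)\,e^{wy}M(y)\,dy,\qquad E_y(u)=(1-\widehat K(u))\,\frac{-\frac12u^2m(y)+\mathrm iu\,\widetilde m(y)}{M(y)}.\tag{17}$$

The function $E_y$ is entire. By Lemma 6.2, in any fixed horizontal strip,

$$|E_y(z)|\le C\chi(\operatorname{Re}z),\qquad\chi(u)=(1+u^2)\big(\mathbf 1_{\{|u|>(1-\varepsilon)U\}}+e^{-\varepsilon^2U^2/2}\big).\tag{18}$$

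The functions $F$, $\ell$ and $G$ of the model $\nu^t$ are affine in $t$, and $\psi$ does not depend on $t$. By (8), the c.f. $\Phi_t$ of the whole sample satisfies

$$\partial_t\Phi_t(u_1,\dots,u_n)=\Phi_t(u_1,\dots,u_n)\sum_{k=1}^n\mathrm DG(u_k,w_k).\tag{19}$$

We shall represent each term of this sum by a centred random variable that depends on a short block of the process and has a small variance.

**3. Factorising a block.** Take the integers $j\le d$ of Lemma 6.4. Let $\mathsf Q$ be the conditional law of $(Y_1,\dots,Y_d,V_{d\Delta})$ given $V_0$, under $\nu^t$. Note that $V_0>0$ a.s., since $\ell(-\infty)=-\infty$. For measures on $\mathbb R^d\times\mathbb R_+$, a hat denotes the Fourier–Laplace transform at $(u_1,\dots,u_d,w)$. With $w_d=w$ and $w_{k-1}=\psi(u_k,w_k,\Delta)$,

$$\widehat{\mathsf Q}=\exp\Big\{\sum_{k=1}^d\int_0^\Delta F(u_k,\psi(u_k,w_k,s))\,ds+V_0w_0\Big\}.$$

The exponent is additive in $(F,V_0)$. So a splitting of $\nu^t$ into nonnegative parts gives a convolution factorisation of $\mathsf Q$.

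By (A1) we can fix $A$ so large that $\Delta^{-1}|x|^{-1}e^{-A|x|}\le p_X(x)/2$. Then (16) gives

$$\mathsf Q=\mathsf L*\mathsf H*\mathsf P*\mathsf R,$$

with the following probability measures.

- $\mathsf L$ comes from the price jumps with density $\Delta^{-1}|x|^{-1}e^{-A|x|}$. Its last coordinate is zero, and its first $d$ coordinates have the Laplace density $L(x)=(A/2)^de^{-A|x|_1}$.
- $\mathsf H$ is the factor provided by Lemma 6.4.
- $\mathsf P$ comes from the volatility jumps with density $c_0M$ in the $j$-th interval. It is compound Poisson with Lévy measure $\mathsf M=c_0\int_0^\Delta\!\int\mathsf C_{s,y}M(y)\,dy\,ds$. Here $\mathsf C_{s,y}$ is the law of the block for the model with $F=0$, started from volatility $y$ at time $j\Delta-s$. Thus $\widehat{\mathsf C}_{s,y}=e^{y\psi(u_j,w_j,s)}$.
- $\mathsf R$ collects the remaining factors.

Only $\mathsf R$ depends on $n$, $t$ and $V_0$.

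**4. An information bound.** Let $\mathsf N=\mathsf L*\mathsf H$. We claim that there is a finite signed measure $\mathsf N_y$ with $\widehat{\mathsf N}_y=E_y(u_j)\widehat{\mathsf N}$, and that, in the notation of Lemma 6.3,

$$\mathcal I(\mathsf N_y\mid\mathsf N)\le Cn^{-1/(1-\varepsilon)}\quad\text{uniformly in }y.\tag{20}$$

We use the variables $\xi,\zeta,J_k,J$ and the $\sigma$-field $\mathcal G$ of Lemma 6.4. Given $\mathcal G$, the first $d$ coordinates of $\mathsf N$ have the density $f(x)=\mathbb E[L(x-\xi)\mid\mathcal G]$. By Jensen's inequality,

$$f(x)\ge L(x)\exp\big(-A\,\mathbb E[|\xi|_1\mid\mathcal G]\big)\ge cL(x)e^{-C\zeta}.$$

To construct $\mathsf N_y$, replace the conditional normal density of $\xi_j$ by the real function whose Fourier transform is $E_y(u)\exp(\mathrm ic_1J_ju-J_ju^2/2)$. Shift the contour of the inversion integral to $\operatorname{Im}z=\pm(A+1)$. By (18), this function is bounded at the point $x$ by

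$$Ce^{CJ_j-(A+1)|x|}\int\chi(u)e^{-J_ju^2/2}du.$$

Let $f_y$ be the resulting signed density given $\mathcal G$. Since $L(x-x')\le L(x)e^{A|x'|_1}$,

$$|f_y(x)|\le CL(x)\int\chi(u)\,\mathbb E\big[e^{CJ-J_ju^2/2}\,\big|\,\mathcal G\big]\,du.$$

Lemma 6.3(a), Minkowski's inequality and Lemma 6.4(b) now give

$$\mathcal I(\mathsf N_y\mid\mathsf N)^{1/2}\le\Big(\mathbb E\int\frac{f_y^2}f\,dx\Big)^{1/2}\le C\int\chi(u)e^{-(1-\varepsilon)^3\tau|u|^\alpha}du\le Ce^{-(1-\varepsilon)^6\tau U^\alpha}.$$

The last step uses $\alpha<2$. The choice of $U$ yields (20).

Now put $\mathsf A=\int_0^\Delta\!\int\mathsf N_y*\mathsf C_{s,y}\,M(y)\,dy\,ds$ and $\dot{\mathsf Q}=\mathsf A*\mathsf P*\mathsf R$. By (17), the transform of $\dot{\mathsf Q}$ is $\mathrm DG(u_j,w_j)\,\widehat{\mathsf Q}$. By Lemma 6.3 and (20),

$$\mathcal I(\dot{\mathsf Q}\mid\mathsf Q)\le\mathcal I(\mathsf A*\mathsf P\mid\mathsf N*\mathsf P)\le(1+\|\mathsf M\|)\,\mathcal I(\mathsf A\mid\mathsf N*\mathsf M)\le Cn^{-1/(1-\varepsilon)}.\tag{21}$$

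**5. Summing over the sample.** Let $T(V_0,Y_1,\dots,Y_d,V_{d\Delta})$ be a jointly measurable version of $d\dot{\mathsf Q}/d\mathsf Q$. Extend the stationary model $\nu^t$ to the whole time axis. Let $T_k$ be $T$ evaluated on the block of intervals $k-j+1,\dots,k-j+d$.

Since $\mathrm DG(0,0)=0$, the variable $T_k$ has conditional mean zero given everything before its block. Hence $\mathbb ET_kT_l=0$ for $|k-l|\ge d$, and (21) gives

$$\mathbb E\Big(\sum_{k=1}^nT_k\Big)^2\le Cdn^{1-1/(1-\varepsilon)}.$$

Apply the Markov property at both ends of the block, with $u_l=0$ for $l\notin\{1,\dots,n\}$. This gives

$$\mathbb E\big[T_k\,e^{\mathrm i\sum_lu_lY_l}\big]=\Phi_t(u_1,\dots,u_n)\,\mathrm DG(u_k,w_k).$$

By (19), $\partial_t\Phi_t$ is therefore the Fourier transform of a signed measure of norm at most $\mathbb E|\sum_kT_k|$. Testing against Schwartz functions bounded by $1$ and integrating over $t$, we conclude that

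$$\|\mathrm P^n_{\nu^1}-\mathrm P^n_{\nu^0}\|\le Cn^{-\varepsilon/2}\to0.\qquad∎$$

### 5.4 Proof of Theorem 3.2

The definition of $r_n$ implies that

$$\sup_\Theta r_n\le\frac C{\log n},\qquad|\log r_n(\gamma')-\log r_n(\gamma)|\le C|\gamma'-\gamma|\log\log n.\tag{22}$$

For the pair of Theorem 3.1, the two risks of any estimator add up to at least $\delta_n(1-o(1))$. By (22), the lower limit in Theorem 3.2 is at least $1$. We prove the upper bound in four steps.

**1. The stochastic error.** Let $\xi_k=e^{\mathrm iuY_k+\mathrm ivY_{k+1}}$ with $u\ge0$ and $v\in[0,1]$. For $k\ge3$, formula (4) shows that the conditional mean of $\xi_k$ given the past up to time $2\Delta$ is $A_ke^{z_kV_{2\Delta}}$. Here $|A_k|\le1$, $z_k=\psi(0,z,(k-3)\Delta)$ and $z=\psi(u,w(v),\Delta)=O(1+u^2)$. Since

$$\psi(0,z,s)=\frac{ze^{-bs}}{1-\sigma^2z(1-e^{-bs})/(2b)}$$

and $\operatorname{Re}z\le0$, we get $|\operatorname{Cov}(\xi_1,\xi_k)|\le2|z_k|\,\mathbb EV_0\le C(1+u^2)e^{-b\Delta k}$. Therefore

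$$\mathbb E_\nu|\phi_n(u,v)-\phi_\nu(u,v)|^2\le C(1+u^2)/n.\tag{23}$$

By Chebyshev's inequality and a union bound, $\mathrm P_\nu(\gamma\notin\widehat\Theta_n)\le CL_n^{-2}=o(\inf_\Theta r_n)$.

**2. Test functions.** For real $s$ and $v\ne0$ we have $\operatorname{Re}R(v,\mathrm is)=-\frac12(v^2+2\rho\sigma vs+\sigma^2s^2)<0$. Hence $\operatorname{Re}w(v)<0$ for $v\ne0$, while $w(0)=0$. By Theorem 2.1(ii), we can fix $v_*\in(0,1]$ such that $|\Lambda_\nu(u,v)|\le1/2$ for all models, all $v\le v_*$ and all large $u$.

Let $\mathcal F$ consist of the finite sums $f=\sum_lc_le_{w(v_l)}$ with dyadic $v_l\in(0,v_*]$ and complex $c_l$ satisfying $\sum_lc_lw(v_l)=0$. Each $f\in\mathcal F$ is $O(y\wedge1)$.

The space $\mathcal F$ is dense in $L^1(p_\gamma\,dy)$ for every $\gamma$. To see this, suppose that $g\in L^\infty$ annihilates $\mathcal F$. Then for some constant $c_g$ we have $\int e_wgp_\gamma=c_gw$ along the nonconstant curve $w((0,v_*])$. By analyticity this holds for all $\operatorname{Re}w<0$. Differentiating twice gives $\int ye^{wy}gp_\gamma\,dy=0$, so $g=0$.

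**3. The modulus of continuity.** Let $\gamma_n\le\gamma_n'$, $\nu_n\in\mathcal C_{\gamma_n}$ and $\nu_n'\in\mathcal C_{\gamma_n'}$ be any sequences with $|\phi_{\nu_n'}-\phi_{\nu_n}|_n\le2L_n^3n^{-1/2}$. We claim that

$$\limsup_n\,(\gamma_n'-\gamma_n)/r_n(\gamma_n')\le2.\tag{24}$$

Passing to a subsequence, assume that $\gamma_n\to\gamma$ and $\gamma_n'\to\gamma'$. Fix $\varepsilon\in(0,1)$ and put $u=\lfloor(1-\varepsilon)U_n(\gamma_n')\rfloor$, which is at most $L_n$ for large $n$.

Let $v\in(0,v_*]$ be dyadic. By Theorem 2.1, $|\phi_{\nu_n'}|\ge n^{-1/2+c}$ at the three points $(u,0)$, $(0,v)$ and $(u,v)$. Hence $\exp(\mathrm D\Lambda(u,v))=1+O(n^{-c/2})$. Since $|\mathrm D\Lambda|\le1$, it follows that $\mathrm D\Lambda(u,v)=o(u^{-2})$. For each fixed $f\in\mathcal F$ the terms $c(u)w$ in (6) cancel, and we obtain

$$\Big|\int f\,(m_{\gamma_n'}-m_{\gamma_n})\,dy\Big|\le\frac2{u^2}\int|f|\,(p_{\gamma_n}+p_{\gamma_n'})\,dy+o(u^{-2}).\tag{25}$$

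In the limit, $\int f\,(m_{\gamma'}-m_\gamma)=0$ for all $f\in\mathcal F$. The function $(m_{\gamma'}-m_\gamma)/p_\gamma$ is bounded by Lemma 6.1, so it vanishes by Step 2. By (5), $\gamma'=\gamma$.

Lemma 6.1 and (25) now imply

$$\limsup_n\,u^2(\gamma_n'-\gamma_n)\le\frac{4\int|f|p_\gamma}{|\int f\,\partial_\gamma m_\gamma|}$$

whenever the denominator is nonzero. By density and the duality of $L^1$ and $L^\infty$, the infimum of the right-hand side over $\mathcal F$ is $4/\kappa(\gamma)$. Letting $\varepsilon\to0$ proves (24).

**4. The risk.** Since the sequences in Step 3 were arbitrary, any two points $\gamma'\le\gamma''$ of $\widehat\Theta_n$ satisfy $\gamma''-\gamma'\le(2+o(1))r_n(\gamma'')$, with a deterministic $o(1)$. Suppose that the true index $\gamma$ lies in $\widehat\Theta_n$. By (22), the diameter of this set is then at most $(2+o(1))r_n(\gamma)$, and so $|\widehat\gamma_n-\gamma|\le(1+o(1))r_n(\gamma)$. By Step 1, the complementary event contributes $o(r_n(\gamma))$ to the risk, uniformly over the class. ∎

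### 5.5 Proof of Proposition 3.3

For independent components, $\partial_\gamma F(u,w)=w\int e^{wy}\partial_\gamma\Pi_\gamma\,dy$. The function $\partial_\gamma(\Pi_\gamma(y)-\beta(\gamma)y^{-\gamma})$ is bounded. Hence (13), which is valid in both cases, may be differentiated in $\gamma$ with a remainder $O(1)$. Also, $\partial_\gamma F$ is Lipschitz in $w$, and in case (H) we have $|\partial_\gamma\ell'(w)|\le C/(1+|w|)$. Steps 2 and 3 of Section 5.1, applied to the derivatives, give

$$\partial_\gamma\log|\phi_\nu(u,0)|\sim\begin{cases}-\Delta\beta(\gamma)\Gamma(1-\gamma)\operatorname{Re}(\varsigma^\gamma)\,u^\gamma\log u&\text{in case (H)},\\-2\tau_\gamma u^{2\gamma}\log u&\text{in case (B)},\end{cases}$$

uniformly on $\Theta$. For a large fixed $u$, the map $\gamma\mapsto|\phi_\nu(u,0)|$ therefore has a Lipschitz inverse. Project $|\phi_n(u,0)|$ onto the range of this map, invert, and use (23). If $Z_2$ is observed, apply the same argument to $\mathbb Ee^{-uZ_{2,\Delta}}$. ∎

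## 6 Auxiliary results

**Lemma 6.1.** *Fix $\gamma^*\in(\bar\gamma,1)$ and put $M(y)=(y\wedge1)^{-\gamma^*}q(y)$. Then $M$ is integrable and, uniformly on $\Theta$,*

$$|\partial_\gamma^k\Pi_\gamma|+|\partial_\gamma^km_\gamma|\le CM\quad(k=1,2),\qquad M\le Cp_\gamma.$$

*The function $\kappa$ is finite, positive and Lipschitz. For $\delta=|\gamma'-\gamma|$,*

$$|m_{\gamma'}-m_\gamma|\le(\kappa(\gamma)\delta+C\delta^2)\,(p_\gamma\wedge p_{\gamma'})\quad\text{a.e.}$$

*Proof.* The function $\beta$ is smooth, so the bound for $\Pi_\gamma$ is immediate. In case (H) we use $q(z)\le e^{\lambda(y-z)}q(y)$ for $z\le y$. Since $\lambda<\eta$, this gives $\int_0^ye^{-\eta(y-z)}M(z)\,dz\le Cq(y)$, and the bound for $m_\gamma$ follows.

Next, $p_\gamma(y)=\Pi_\gamma(y)(\gamma y^{-1}\mathbf 1_{\{y<1\}}+h(y))$. Hence $M/p_\gamma\le C(y\wedge1)^{\underline\gamma}$ and $|\partial_\gamma\log p_\gamma|\le C(1+|\log(y\wedge1)|)$. So $M/p_\gamma$ is bounded and Lipschitz in $\gamma$, uniformly in $y$. With Taylor's formula, this proves the last inequality and shows that $\kappa$ is finite and Lipschitz. Finally, $\kappa(\gamma)=0$ would imply $\partial_\gamma\Pi_\gamma=0$ by (5), which is false. ∎

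**Lemma 6.2.** *Let $\varepsilon\in(0,1)$. For all large $U$ there is a real smooth function $K$ with*

$$\|K''\|_1\le(1+\varepsilon)U^2,\qquad\|K'\|_1\le CU,\qquad|K'(x)|+|K''(x)|\le\frac{CU^3e^{-x^2/4}}{1+U^2x^2}.$$

*Its transform $\widehat K(z)=\int e^{\mathrm izx}K(x)\,dx$ is entire. In any fixed horizontal strip, $|\widehat K|\le C$, and $|1-\widehat K(z)|\le Ce^{-\varepsilon^2U^2/2}$ whenever $|\operatorname{Re}z|\le(1-\varepsilon)U$.*

*Proof.* The $2$-periodic extension of $u^2$ from $[-1,1]$ is

$$P(u)=\frac13+\frac4{\pi^2}\sum_{l\ge1}\frac{(-1)^l}{l^2}\cos(\pi lu).$$

It is the transform of a signed measure of norm $1$. Let $\Psi=(2T)^{-1}\mathbf 1_{[-T-1,T+1]}*\mathbf 1_{[-T,T]}$, which equals $1$ on $[-1,1]$. By the Cauchy–Schwarz inequality and Plancherel's identity, $\Psi$ is the transform of a function with $L^1$ norm at most $\sqrt{1+1/T}$. Take $T=1/\varepsilon$, and define $K_0$ by $\widehat K_0(u)=P(u)\Psi(u)/u^2$. Then $\widehat K_0=1$ on $[-1,1]$ and $\|K_0''\|_1\le1+\varepsilon/2$.

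The functions $u^k\widehat K_0(u)$, $k=0,1,2$, are continuous, piecewise smooth and compactly supported. So $K_0$, $K_0'$ and $K_0''$ are $O((1+x^2)^{-1})$. Put $K(x)=UK_0(Ux)e^{-x^2/2}$. The bounds on $K'$ and $K''$ follow from the product rule. With $\varphi$ the standard normal density,

$$1-\widehat K(z)=\int_{|s|>U}\big(1-\widehat K_0(s/U)\big)\varphi(z-s)\,ds,$$

which gives the bounds on $\widehat K$. ∎

**Lemma 6.3.** *For a finite signed measure $\mathsf A$ and a finite positive measure $\mathsf B$, put $\mathcal I(\mathsf A\mid\mathsf B)=\int(d\mathsf A/d\mathsf B)^2d\mathsf B$ if $\mathsf A\ll\mathsf B$, and $\mathcal I(\mathsf A\mid\mathsf B)=\infty$ otherwise.*

*(a) $\mathcal I$ does not increase when $\mathsf B$ is enlarged, or when both measures are replaced by their images under one map. It is subadditive under mixtures of pairs $(\mathsf A,\mathsf B)$. In particular, $\mathcal I(\mathsf A*\mathsf C\mid\mathsf B*\mathsf C)\le\|\mathsf C\|\,\mathcal I(\mathsf A\mid\mathsf B)$ for $\mathsf C\ge0$.*

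*(b) If $\mathsf P$ is compound Poisson with Lévy measure $\mathsf M$, then*

$$\mathcal I(\mathsf A*\mathsf P\mid\mathsf B*\mathsf P)\le(1+\|\mathsf M\|)\,\mathcal I(\mathsf A\mid\mathsf B*\mathsf M).$$

*Proof.* Part (a) follows from the formula $\mathcal I(\mathsf A\mid\mathsf B)=\sup_f(2\int f\,d\mathsf A-\int f^2d\mathsf B)$, where $f$ is bounded and measurable. For (b), put $s=\|\mathsf M\|$. We have

$$\mathsf A*\mathsf P=e^{-s}\sum_{k\ge0}\frac{\mathsf A*\mathsf M^{*k}}{k!},\qquad\mathsf B*\mathsf P\ge e^{-s}\sum_{k\ge0}\frac{(\mathsf B*\mathsf M)*\mathsf M^{*k}}{(k+1)!}.$$

Applying (a) term by term gives the factor $e^{-s}\sum_k(k+1)s^k/k!=1+s$. ∎

**Lemma 6.4.** *Fix $\gamma$, $\varepsilon$ and $p^*$ as in (16). There are integers $1\le j\le d$, a random vector $(\xi,\zeta)\in\mathbb R^d\times\mathbb R_+$, positive random variables $J_1,\dots,J_d$ with sum $J$, a $\sigma$-field $\mathcal G$ and a real number $c_1$ with the following properties.*

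*(a) $\zeta$ is $\mathcal G$-measurable and $\mathbb E[J\mid\mathcal G]\le C(1+\zeta)$. Given $\mathcal G$ and $J_1,\dots,J_d$, the $\xi_k$ are independent with laws $\mathcal N(c_1J_k,J_k)$.*

*(b) For every $C_1>0$ there is $C$ such that, for all real $u$,*

$$\Big\|\mathbb E\big[e^{C_1(J+\zeta)-u^2J_j/2}\,\big|\,\mathcal G\big]\Big\|_{L^2}\le C\exp\big(-(1-\varepsilon)^3\tau_\gamma|u|^{\alpha_\gamma}\big).$$

*(c) The law $\mathsf H$ of $(\xi,\zeta)$ is a convolution factor of the law of $(Y_1,\dots,Y_d,V_{d\Delta})$ in the model with $F(u,w)=aw+\int(e^{wy}-1)p^*(y)\,dy$, started from any $V_0>0$.*

*Proof.* **Case (H).** Take $d=j=1$, $\zeta=0$ and the trivial $\mathcal G$. It suffices to find $\mathsf H$ as a factor in the continuous model $F=aw$. In that model, with $I_0=\int_0^\Delta V_s\,ds$ and an independent standard normal variable $N$,

$$Y_1=\frac\rho\sigma(V_\Delta-V_0-a\Delta)+\Big(b_X+\frac{\rho b}\sigma\Big)I_0+\bar\rho\sqrt{I_0}\,N.$$

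We use the decomposition of Pitman and Yor, 1982, in the form given by Glasserman and Kim, 2011. Conditionally on $V_0$ and $V_\Delta$, the variable $I_0$ is distributed as a sum of two independent nonnegative variables. One of them, $I$, is infinitely divisible, and its law does not depend on the endpoints:

$$\mathbb Ee^{-sI}=\Big(\frac{\Omega_s\sinh(b\Delta/2)}{b\sinh(\Omega_s\Delta/2)}\Big)^{2a/\sigma^2},\qquad\Omega_s=\sqrt{b^2+2\sigma^2s}.$$

Let $I^\circ$ be obtained from $I$ by deleting the jumps larger than $1$ from its Lévy–Itô representation. Then $I^\circ$ has all exponential moments, and $\mathbb Ee^{-sI^\circ}\le C\,\mathbb Ee^{-sI}$ for $s\ge0$. In particular, $I^\circ>0$ a.s.

Put $J=\bar\rho^2I^\circ$, $c_1=(b_X+\rho b/\sigma)/\bar\rho^2$ and $\xi=c_1J+\sqrt JN$. Then (a) and (c) hold. The formula above gives $\mathbb Ee^{(C_1-u^2/2)J}\le C(1+|u|)^{2a/\sigma^2}e^{-\tau|u|}$, which proves (b).

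**Case (B).** Choose $j$ so large that $e^{-b\gamma j\Delta}\le\varepsilon$ and $\int_0^{j\Delta}B^\gamma\ge(1-\varepsilon)\int_0^\infty B^\gamma$, and put $d=2j$. Let $(\xi,\zeta)$ be the block of the model in (c) started from zero. Let $J_k$ be its integrated volatility over the $k$-th interval, and put $c_1=b_X$. Then (c) holds.

The jumps $(t_i,y_i)$ form a Poisson process with intensity $p^*(y)\,dt\,dy$ on $(0,d\Delta)\times(0,y_0]$. We have

$$\zeta=\sum_iz_i,\qquad z_i=y_ie^{-b(d\Delta-t_i)},\qquad J_j=\sum_{t_i<j\Delta}y_iB(j\Delta-t_i).$$

Let $\mathcal G$ be generated by the point process $\{z_i\}$ alone, without the jump times. Since $J\le b^{-1}e^{bd\Delta}\zeta$, property (a) holds.

Let $\pi$ be the intensity measure of $\{z_i\}$. In the coordinates $z$ and $r=d\Delta-t$, the intensity of the jumps is proportional to $z^{-1-\gamma}e^{-b\gamma r}$ on the set $\{0<r<d\Delta,\ ze^{br}\le y_0\}$. Given $\mathcal G$, the ages $r_i$ are therefore independent. Each has an exponential law with rate $b\gamma$, conditioned on an interval that starts at zero. In particular, $\mathrm P(r_i>j\Delta\mid\mathcal G)\le\varepsilon$. Only the points with $r_i>j\Delta$ contribute to $J_j$, so

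$$\mathbb E[e^{-u^2J_j/2}\mid\mathcal G]=\prod_i(1-g(z_i))$$

for a function $g$ with $0\le g\le\varepsilon$. Moreover,

$$\int g\,d\pi=\int_0^{j\Delta}\!\!\int\big(1-e^{-u^2B(s)y/2}\big)p^*(y)\,dy\,ds\ge(1-\varepsilon)^2\tau_\gamma|u|^{2\gamma}-C.$$

For any $C_2>0$, the exponential formula for Poisson processes gives

$$\mathbb E\Big[e^{C_2\zeta}\prod_i(1-g(z_i))^2\Big]\le\exp\Big\{\int(e^{C_2z}-1)\,\pi(dz)-(2-\varepsilon)\int g\,d\pi\Big\}.$$

The first integral is finite. Since $J\le C\zeta$, taking square roots proves (b). ∎

## References

Aït-Sahalia, Y. and Jacod, J., 2009. Estimating the degree of activity of jumps in high frequency data. Ann. Statist. 37, 2202–2244.

Barndorff-Nielsen, O. and Shephard, N., 2001. Non-Gaussian Ornstein–Uhlenbeck-based models and some of their uses in financial economics. J. R. Stat. Soc. B 63, 167–241.

Belomestny, D., 2010. Spectral estimation of the fractional order of a Lévy process. Ann. Statist. 38, 317–351.

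Belomestny, D., 2011. Spectral estimation of the Lévy density in partially observed affine models. Stochastic Process. Appl. 121, 1217–1244.

Belomestny, D. and Panov, V., 2011. Abelian theorems for stochastic volatility models with application to the estimation of jump activity of volatility. SFB 823 Discussion Paper 45/2011. (Our citations refer to this version. A journal version appeared in Stochastic Process. Appl. 123, 2013, 15–44.)

Bull, A., 2016. Near-optimal estimation of jump activity in semimartingales. Ann. Statist. 44, 58–86.

Butucea, C. and Matias, C., 2005. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. Bernoulli 11, 309–340.

Donoho, D. and Liu, R., 1991. Geometrizing rates of convergence, II. Ann. Statist. 19, 633–667.

Duffie, D., Filipović, D. and Schachermayer, W., 2003. Affine processes and applications in finance. Ann. Appl. Probab. 13, 984–1053.

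Duffie, D., Pan, J. and Singleton, K., 2000. Transform analysis and asset pricing for affine jump-diffusions. Econometrica 68, 1343–1376.

Glasserman, P. and Kim, K.-K., 2011. Gamma expansion of the Heston stochastic volatility model. Finance Stoch. 15, 267–296.

Heston, S., 1993. A closed-form solution for options with stochastic volatility with applications to bond and currency options. Rev. Financ. Stud. 6, 327–343.

Jacod, J. and Reiss, M., 2014. A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. Ann. Statist. 42, 1131–1144.

Jacod, J. and Todorov, V., 2010. Do price and volatility jump together? Ann. Appl. Probab. 20, 1425–1469.

Keller-Ressel, M., 2011. Moment explosions and long-term behavior of affine stochastic volatility models. Math. Finance 21, 73–98.

Pitman, J. and Yor, M., 1982. A decomposition of Bessel bridges. Z. Wahrsch. Verw. Gebiete 59, 425–457.

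Riesz, M., 1914. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. Jahresber. Deutsch. Math.-Verein. 23, 354–368.
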